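# Spurious Local Minimizers of $\ell_p^p/\ell_q^p$ Ratio Minimization under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Huang proved that a sparse signal is the unique global minimizer of the constrained $\ell_p^p/\ell_q^p$ model under a null-space condition. They also gave conditions under which a prox-linear Dinkelbach scheme has only critical cluster points. We measure the gap between these results by counting the other local minimizers. Let the matrix be $m\times n$ standard Gaussian, let the signal be fixed and $s$-sparse, and put $L=\log(n/m)$. Assume $L\to\infty$, $L=o(m)$, $sL=O(m)$ and $smL=o(n)$. For $p=1$ and fixed $1<q\le2$, the number of spurious local minimizers is, with high probability,
$$\left((1+o(1))\,\frac{\sqrt{2e}}{q-1}\,\frac{n}{m\sqrt L}\right)^m .$$
This equals $\binom nm^{1-o(1)}$, while no matrix of rank $m$ admits more than $\binom nm$. For fixed $2<q<\infty$ and $m\le n^{1/2-\delta}$, we determine the base of the power within a factor $\sqrt2$. For $p=1$, every local minimizer attracts the scheme. We also locate, within an additive $2s^{1-1/q}$, the initial objective value below which the scheme is guaranteed to recover the signal.

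**Keywords:** Compressed sensing, Ratio minimization, Spurious local minimizers, Wishart matrices, Dinkelbach method

## 1. Introduction

In compressed sensing, an $s$-sparse vector $x_0\in\mathbb R^n$ has to be reconstructed from $b=Ax_0\neq0$, where $A$ has $m<n$ rows. Basis pursuit is a convex program, so its local and global minimizers coincide. Nonconvex penalties follow the $\ell_0$ count more closely but lose this property. Among them, the ratios $\ell_1/\ell_2$ [2, 3] and $\ell_1/\ell_q$ [4] share the scale invariance of $\ell_0$. Recently, Yu and Huang [1] studied the general problem
$$\mathcal Q_{p,q}:\quad \inf_{x\in\mathcal F}\frac{\|x\|_p^p}{\|x\|_q^p},\qquad \mathcal F=\{x:Ax=b\},\quad 0<p\le1<q<\infty .$$
Write $\Lambda=\min\{\|h\|_1/\|h\|_q: h\in\ker A\setminus\{0\}\}$. For $p=1$, they prove the following.

- The signal is the unique global minimizer if $\Lambda>3s^{1-1/q}$ [1, Theorem 4.3].
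- For $1<q\le2$, this condition holds with $O_q(s\log n)$ sub-Gaussian measurements [1, Theorems 4.5 and 4.7].
- Under boundedness, smoothness and step-size assumptions, every cluster point of their Dinkelbach scheme is critical [1, Section 7.2].

How far the last statement can be improved towards recovery depends on the local minimizers other than $x_0$. We call them *spurious* and denote their number by $N_{p,q}$.

For $\ell_1/\ell_2$, the scheme is due to Wang et al. [5], and Zeng et al. [6] proved that bounded trajectories converge to a stationary point at a locally linear rate. Tao et al. [7] proved that global minimization is strongly NP-hard. They also use the fact that local minimizers of $\ell_1/\ell_2$ have independent active columns, which bounds their number by $\binom nm$. For $\ell_p$ minimization with $p<1$, Ge et al. [8] showed that all basic solutions are local minimizers. Their argument rests on the infinite slope of $|t|^p$ at zero and does not apply to $p=1$. We know of no earlier estimate of $N_{1,q}$ from below for random matrices. Our first goal is to determine this number.

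Expected numbers of local optima have been studied in other random landscapes [9, 10], and Subag [11] obtained typical counts for spherical spin glasses by a second moment calculation. Spurious sharp minima in nonsmooth empirical risk minimization are exhibited in [12]. We combine a second moment bound with concentration of measure, a device due to Frieze [13]. The main steps specific to our problem are an exact law for the dual certificate of a basic solution and a version of local minimality that survives perturbation of the matrix.

Our second goal is to find which initial objective values guarantee recovery. The results are as follows.

1. For Gaussian $A$, $1<q\le2$ and $\max(2,s)\le m\le n-s$, we prove $\mathbb EN_{1,q}\ge\binom{n-s}m\binom nm^{-1/2}$ (Theorem 4.1).
2. Under the growth conditions in the abstract and for $1<q\le2$, we determine $N_{1,q}^{1/m}$ up to a factor $1+o(1)$ with high probability. For $q>2$ and $m\le n^{1/2-\delta}$, we determine it within a factor $\sqrt2$ (Theorem 5.1).
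3. For $p=1$ and any matrix, the scheme reaches $x_0$ in finitely many steps from every feasible point with objective below $\Lambda-2s^{1-1/q}$. Under the same Gaussian assumptions, there is with high probability a spurious attractor with objective at most $\Lambda$ (Theorem 6.2).

Section 2 collects Gaussian tools, and Section 3 characterizes local minimizers. Sections 4 and 5 count them. Section 6 treats the algorithm, and Section 7 lists what remains open.

## 2. Notation and Preliminaries

For an index set $T$, $u_T$ is the restriction of a vector and $A_T$ is a column submatrix. Vectors indexed by $T$ are extended by zeros when needed. We put $S=\operatorname{supp}x_0$ and $s=|S|$. A matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables. "With high probability" (w.h.p.) means with probability tending to one. Implicit constants may depend on $q$ and on other fixed parameters.

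**Lemma 2.1 (Known Gaussian facts).**

(i) [14] A centered Gaussian vector $\xi$ satisfies $\mathbb P(\|\xi\|_\infty<1)\ge\prod_j\mathbb P(|\xi_j|<1)$.

(ii) [15] Translating a centered ball does not increase its measure under a centered Gaussian law.

(iii) [16] If $\gamma$ is a standard Gaussian vector and $\mathcal G$ is closed, then $\mathbb P(\gamma\in\mathcal G)\,\mathbb P(\operatorname{dist}(\gamma,\mathcal G)>t)\le e^{-t^2/4}$.

(iv) [17, 18] The least singular value $\sigma$ of an $N\times\nu$ standard Gaussian matrix with $N\ge\nu$ satisfies, for $t>0$ and absolute constants $C,c_0>0$,
$$\mathbb P\big(\sigma\le t(\sqrt N-\sqrt{\nu-1})\big)\le(Ct)^{N-\nu+1}+e^{-c_0N},\qquad \mathbb P(\sigma\le\sqrt N-\sqrt\nu-t)\le e^{-t^2/2}.$$

(v) [19] Let $\mathcal W_j(\nu,\Sigma)$ be the law of $\sum_{i\le\nu}\gamma_i\gamma_i^\top$ for independent $\gamma_i\sim N(0,\Sigma)$ in $\mathbb R^j$. For $\nu\ge j$ and $\Sigma\succ0$, its density on the positive definite cone is
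$$f_{\nu,\Sigma}(M)=C_{\nu,j}(\det\Sigma)^{-\nu/2}(\det M)^{(\nu-j-1)/2}e^{-\operatorname{tr}(\Sigma^{-1}M)/2}.$$
For $\Sigma=I$, the determinant is distributed as a product of $j$ independent chi-square variables.

Shifting the variable of integration gives, for $\gamma\sim N(0,1)$ and $t\ge0$,
$$\mathbb E(|\gamma|-t)_+^2\le e^{-t^2/2}.\tag{1}$$

**Lemma 2.2.** Let $\Gamma$ be standard Gaussian with $\nu\le n$ rows and at most $n$ columns, and put $\ell=\sqrt{\log(en/\nu)}$. There are absolute constants $C,c_0>0$ such that, with probability at least $1-2e^{-c_0\nu}$,
$$\big|\|\Gamma u\|_2-\sqrt\nu\|u\|_2\big|\le\tfrac12\sqrt\nu\|u\|_2+C\ell\|u\|_1\quad\text{for all }u.$$

*Proof.* Let $K$ be the unit ball of the norm on the right, and let $\gamma$ be a standard Gaussian vector. By the matrix deviation inequality [20], with probability at least $1-2e^{-t^2}$ the left side is bounded on $K$ by
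$$C_0\Big(\mathbb E\sup_{u\in K}\langle\gamma,u\rangle+t\sup_{u\in K}\|u\|_2\Big).$$
Truncating the entries of $\gamma$ at $\sqrt C\ell$ and using (1) bounds the expectation by $C^{-1/2}+2e^{-C/4}$. The second supremum is at most $2/\sqrt\nu$. Take $C$ large and $t$ a small multiple of $\sqrt\nu$. ∎

## 3. Local Optimality Criterion for $\mathcal Q_{p,q}$

Put $R_{p,q}(z)=\|z\|_p^p/\|z\|_q^p$ and $R=R_{1,q}$. For $z\ne0$ with support $T$, define
$$\lambda(z)=\frac{\|z\|_1}{\|z\|_q^q},\qquad c(z)=\lambda(z)\operatorname{sgn}(z)\odot|z|^{q-1},\qquad w(z)=\operatorname{sgn}(z)-c(z).$$
Then $c(z)=R(z)\nabla\|z\|_q$ and $w(z)\perp z$. The directional derivative at $z$ of $u\mapsto\|u\|_1-R(z)\|u\|_q$ is
$$D_z(h)=\langle w(z),h\rangle+\|h_{T^c}\|_1 .$$
The next lemma adapts arguments from [3, Remark 3.5] and [8].

**Lemma 3.1.** Let $V$ be a subspace, and let $z\in V\setminus\{0\}$ have support $T$.

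(i) If $z$ locally minimizes $R_{p,q}$ on $V$, then every vector of $V$ supported in $T$ is a multiple of $z$. For $p<1$ the converse holds.

(ii) The vector $z$ locally minimizes $R$ on $V$ if and only if $D_z(h)>0$ for all $h\in V\setminus\mathbb Rz$.

Every local minimizer is strict up to scaling.

*Proof.* For $h\in V\setminus\mathbb Rz$, let $\phi(t)=\|z+th\|_p-R_{p,q}(z)^{1/p}\|z+th\|_q$. The first term is concave while $z+th$ stays in one closed orthant, and $t\mapsto\|z+th\|_q$ is strictly convex. Hence $\phi(0)=0$ and $\phi$ is strictly concave on some $[0,t_0]$. If $\operatorname{supp}h\subseteq T$, it is strictly concave on some $[-t_0,t_0]$. This proves necessity in both parts.

For sufficiency and strictness, it is enough to consider small nonzero $h\in V\cap z^\perp$. In (i), $\|h_{T^c}\|_p\ge c_0\|h\|_2$ for some $c_0>0$, so
$$\|z+h\|_p^p-R_{p,q}(z)\|z+h\|_q^p\ge\|h_{T^c}\|_p^p-O(\|h\|_2)>0.$$
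In (ii), compactness gives $D_z(h)\ge c_0\|h\|_2$, and $\|z+h\|_1-R(z)\|z+h\|_q=D_z(h)+o(\|h\|_2)$. ∎

By homogeneity, a point of $\mathcal F$ is a local minimizer on $\mathcal F$ exactly when it is one on $V=\ker A+\mathbb Rx_0$. Thus local minimizers are basic solutions of $Ax=b$. If $A$ has rank $m$, there are at most $\binom nm$ of them.

Now let $A$ be standard Gaussian, let $\max(2,s)\le m<n$, and normalize the fixed signal so that $\|x_0\|_2=1$. Choose, as a function of $b$, a matrix $U$ whose $m-1$ orthonormal rows span $b^\perp$. Put $G=UA$, so that $V=\ker G$.

Since $A(I-x_0x_0^\top)$ is independent of $b$, the rows of $G$ are independent $N(0,I-x_0x_0^\top)$ vectors. In particular, $H:=G_{S^c}$ is standard Gaussian and independent of $G_S$. Every column $g_j$ of $G$ has covariance at most $I$. Let
$$\mathcal T=\{T\subseteq\{1,\dots,n\}:|T|=m,\ T\not\supseteq S\}.$$

**Proposition 3.2.** Almost surely, the basic solutions other than $x_0$ are the vectors $z(T)=A_T^{-1}b$ with $T\in\mathcal T$, and $z(T)$ has support $T$. Moreover:

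(i) For $p<1$, $N_{p,q}=\binom nm-\binom{n-s}{m-s}$.

(ii) The equation $G_T^\top y=w(z(T))$ has a unique solution $y(T)$. The vector $z(T)$ is a local minimizer of $\mathcal Q_{1,q}$ if and only if
$$|\langle g_j,y(T)\rangle|<1\quad\text{for all }j\notin T.\tag{2}$$

*Proof.* Almost surely, any $m$ columns of $A$ are independent, and $b$ is not in the span of $m-1$ columns unless their indices include $S$. This gives the first assertion, and (i) follows from Lemma 3.1.

The matrix $G_T$ has rank $m-1$ and kernel $\mathbb Rz(T)$, so $y(T)$ exists and is unique. For $h\in\ker G$,
$$D_{z(T)}(h)=\sum_{j\notin T}\big(|h_j|-\langle g_j,y(T)\rangle h_j\big).$$
Here $h_{T^c}$ can be any vector, and it vanishes only when $h\in\mathbb Rz(T)$. Lemma 3.1(ii) now gives (2). ∎

The law of $\|y(T)\|_2$ follows from a lack-of-memory property. A similar shift underlies Edelman's exponential law for the least eigenvalue of a square complex Wishart matrix [21].

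**Lemma 3.3.** Let $Y$ be $(k-1)\times k$ standard Gaussian, let $W=Y^\top Y$, and let $\zeta$ be a unit vector in $\ker Y$ with a random sign. Then $\zeta$ is uniform on the sphere. For any measurable choice $v=v(\zeta)\perp\zeta$,
$$\mathbb P(W\succeq vv^\top\mid\zeta)=e^{-\|v\|_2^2/2}.$$
Given $\zeta$ and this event, $W-vv^\top$ has law $\mathcal W_k(k,I-\zeta\zeta^\top)$. The event holds exactly when the solution of $Y^\top y=v$ satisfies $\|y\|_2\le1$.

*Proof.* The law of $W$ is invariant under orthogonal conjugation, and its nonzero eigenvalues are those of $YY^\top$. Thus $W$ has the law of $O\operatorname{diag}(YY^\top,0)O^\top$, where $O$ is an independent Haar orthogonal matrix. Given $\zeta$, the restriction of $W$ to $\zeta^\perp$ therefore has law $\mathcal W_{k-1}(k,I)$.

In Lemma 2.1(v) the exponent of $\det M$ is then zero, so the density is proportional to $e^{-\operatorname{tr}M/2}$. Translation by $vv^\top$ gives both distributional claims. Finally, $W-vv^\top=Y^\top(I-yy^\top)Y$, and $Y$ is surjective. ∎

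## 4. Expected Number of Spurious Local Minimizers

**Theorem 4.1.** Let $A$ be standard Gaussian, let $x_0$ be fixed, and suppose $1<q\le2$ and $\max(2,s)\le m\le n-s$. Then
$$\mathbb EN_{1,q}\ge\binom{n-s}{m}\binom nm^{-1/2}.$$

*Proof.* Fix an $m$-set $T\subseteq S^c$. Write $z=z(T)$, $y=y(T)$, $\omega=\|w(z)\|_2^2$ and $M_t=\sum_{j\in T}|z_j|^t$. Since $t\mapsto M_t$ is log-convex and $1<q\le2$,
$$M_1M_{2q-2}\le M_qM_{q-1},\qquad M_{q-1}/M_q\ge M_1/M_2.$$
Hence
$$\omega=m-2\frac{M_1M_{q-1}}{M_q}+\frac{M_1^2M_{2q-2}}{M_q^2}\le m-\frac{M_1^2}{M_2}.$$
The line through $z$ is uniformly distributed, so $\mathbb E(M_1^2/M_2)=1+2(m-1)/\pi$. Thus $\mathbb E\omega\le m/2$.

Put $Z=\exp(-1/(2\|y\|_2^2))$. Lemma 3.3 and Jensen's inequality give $\mathbb P(Z\le u)=\mathbb Eu^\omega\ge u^{m/2}$ for $0<u<1$.

A square contains its inscribed disk, so $\mathbb P(|\gamma|<t)^2\ge1-e^{-t^2/2}$ for $\gamma\sim N(0,1)$. Let $a=(n-m)/2$. Conditioning on $G_T$ and applying Lemma 2.1(i), we find that (2) has probability at least
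$$\mathbb E(1-Z)^a\ge\int_0^1a(1-u)^{a-1}u^{m/2}\,du=\frac{\Gamma(a+1)\Gamma(m/2+1)}{\Gamma(n/2+1)}=:B.$$
The function
$$\psi(t)=\frac{\Gamma(2t+1)}{\Gamma(t+1)^2}=\frac1\pi\int_0^\pi(2\sin\varphi)^{2t}\,d\varphi$$
is log-convex with $\psi(0)=1$. Therefore $\binom nmB^2=\psi(n/2)/(\psi(a)\psi(m/2))\ge1$. Summing over $T$ finishes the proof. ∎

**Remark 4.2.** The bound is exponential in $n$ whenever $s=o(n)$ and $m/n$ tends to a limit in $(0,1)$. For a standard Gaussian matrix of the size used in the experiments of [1], namely $m=64$ and $n=1024$ with $s\le30$, it exceeds $10^{50}$.

## 5. High-Probability Count of Spurious Local Minimizers

A large expectation could be caused by rare matrices. We now determine the typical count.

**Assumption A.** The matrix $A$ is standard Gaussian, $x_0$ is deterministic, and $q\in(1,\infty)$ is fixed. As $n\to\infty$, the quantity $L=\log(n/m)$ satisfies
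$$L\to\infty,\qquad L=o(m),\qquad sL=O(m),\qquad smL=o(n).$$

This covers fixed $s$ with any $\log n\ll m\ll n$. It also covers the sampling rate $m\asymp s\log(en/s)$ of [1] when $1\ll s\ll\sqrt n/\log n$.

**Theorem 5.1.** Suppose that Assumption A holds, and put
$$Z_n=\frac{(q-1)\,m\sqrt L}{\sqrt{2e}\;n}\,N_{1,q}^{1/m}.$$

(i) If $1<q\le2$, then $Z_n\to1$ in probability.

(ii) If $q>2$ and $m\le n^{1/2-\delta}$ for a fixed $\delta>0$, then w.h.p. $\sqrt{L/\log n}-o(1)\le Z_n\le1+o(1)$.

In both cases $N_{1,q}=\binom nm^{1-o(1)}$ w.h.p.

Condition (2) requires $\|y(T)\|_2$ to be at most about $1/\sqrt{2L}$. This is likely when the nonzero entries of $z(T)$ have nearly equal moduli, because $w(z(T))$ is then small. The proof shows that such basic solutions account for the whole count, up to a factor $e^{o(m)}$.

### 5.1. The upper bound

For $\tau>0$, put
$$\rho(\tau)=\frac{2}{\sqrt e\,(q-1)\tau},\qquad\eta=\tau^{-1/2}.$$
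Call a unit vector $\zeta\in\mathbb R^k$ *flat* if $\big|\sqrt k|\zeta_j|-1\big|\le\eta$ for all $j$. Define
$$\Delta(\zeta)=\min_{\lambda>0}\sum_j(1-\lambda|\zeta_j|^{q-1})^2.$$
If $\zeta$ has full support, then $\Delta(\zeta)\le\|w(\zeta)\|_2^2$.

**Lemma 5.2.** Let $\zeta$ be uniform on the unit sphere of $\mathbb R^k$, where $\tau\to\infty$ and $\tau^2=o(k)$. Then
$$e^{-o(k)}\rho(\tau)^k\le\mathbb E\big[e^{-\tau^2\|w(\zeta)\|_2^2/2}\mathbf 1_{\{\zeta\text{ flat}\}}\big]\le\mathbb Ee^{-\tau^2\Delta(\zeta)/2}\le e^{o(k)}\rho(\tau)^k.$$

*Proof.* Let $\Psi(v)=\sum_j(1-|v_j|^{q-1})^2$. Laplace's method gives
$$\int_{\mathbb R}e^{-\tau^2(1-|t|^{q-1})^2/2}\,dt\sim\frac{2\sqrt{2\pi}}{(q-1)\tau}=\sqrt{2\pi e}\,\rho(\tau).\tag{3}$$
Since $\eta\tau\to\infty$, the same holds for the integral over $\big||t|-1\big|\le\eta/3$.

For the first inequality, write $\zeta=\gamma/\|\gamma\|_2$ with $\gamma$ standard Gaussian. Restrict to the region where $\big||\gamma_j|-1\big|\le\eta/3$ for all $j$. There $\zeta$ is flat and the Gaussian density is $(2\pi e)^{-k/2}e^{o(k)}$. With $u=|\gamma|^{q-1}$,
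$$\operatorname{sgn}(\gamma)\odot w(\gamma)=\Big(I-\frac{u|\gamma|^\top}{\langle u,|\gamma|\rangle}\Big)(\mathbf 1-u).$$
The matrix is within $O(\eta)$ of $I-\mathbf 1\mathbf 1^\top/k$ in operator norm. Hence $\|w(\gamma)\|_2^2\le(1+O(\eta))\Psi(\gamma)$. Integrating coordinate by coordinate with (3) proves the first inequality.

For the last inequality, the event $\Delta>k/\tau$ contributes at most $e^{-\tau k/2}\le\rho(\tau)^k$. Suppose $\Delta(\zeta)\le k/\tau$, and choose $r>0$ with $\Psi(r\zeta)=\Delta(\zeta)$. All but $o(k)$ entries of $r\zeta$ have modulus $1+o(1)$, so $r^2\ge(1-o(1))k$ uniformly. By orthogonality in the least-squares problem defining $\Delta$,
$$\Psi(tr\zeta)\le\Delta(\zeta)+k(t^{q-1}-1)^2\le\Delta(\zeta)+O(1/k)\qquad(1\le t\le1+1/k).$$
The sphere of radius $\sqrt k$ has area $(2\pi e)^{k/2}e^{o(k)}$. Integration in polar coordinates over these radial segments therefore gives
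$$\int_{\mathbb R^k}e^{-\tau^2\Psi(v)/2}\,dv\ge(2\pi e)^{k/2}e^{-o(k)}\,\mathbb E\big[e^{-\tau^2\Delta/2}\mathbf 1_{\{\Delta\le k/\tau\}}\big].$$
The left side is the $k$th power of the integral in (3). ∎

Call $T\in\mathcal T$ a *candidate* if the inequality in (2) holds for all $j\notin S\cup T$. Let $N_0$ be the number of candidates contained in $S^c$. By the proof of Proposition 3.2, $N_0$ counts the lines of local minimizers of $R$ on $\ker H$. Define $\tau_0$ by $\mathbb P(|\gamma|\ge\tau_0)=2mL/n$ for $\gamma\sim N(0,1)$. Then $\tau_0\sim\sqrt{2L}$.

**Lemma 5.3.** Under Assumption A, w.h.p. every candidate satisfies $\|y(T)\|_2\le1/\tau_0$, and $N_{1,q}\ge N_0/2$.

*Proof.* Up to sign, $y(T)$ is determined by $G_T$, which is independent of the columns outside $S\cup T$. The probability that some candidate has $\|y(T)\|_2>1/\tau_0$ is thus at most
$$\binom nm(1-2mL/n)^{n-2m}\le e^{m(L+1)-(2-o(1))mL}\to0.$$
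Now condition on a matrix $H$ for which all candidates in $S^c$ satisfy the norm bound. Each of them violates (2) at an index in $S$ with probability at most $2smL/n=o(1)$. By Markov's inequality, w.h.p. at least half of them satisfy (2). ∎

*Proof of the upper bound in Theorem 5.1.* Fix $T\in\mathcal T$. Write $G_T=Y\Sigma^{1/2}$, where $Y$ is standard Gaussian and $\Sigma=I-(x_0)_T(x_0)_T^\top$. Since $T\not\supseteq S$, we have $0\prec\Sigma\preceq I$.

The vector $z(T)$ is proportional to $z=\Sigma^{-1/2}\zeta$, with $\zeta$ as in Lemma 3.3. Apply that lemma to $v=\tau_0\Sigma^{-1/2}w(z)$, which is orthogonal to $\zeta$. This gives
$$\mathbb P(\|y(T)\|_2\le1/\tau_0)\le\mathbb Ee^{-\tau_0^2\|w(z)\|_2^2/2}.$$
The vectors $z$ and $\zeta$ agree on $T\setminus S$. Keeping $m-s$ of these coordinates shows that $\|w(z)\|_2^2\ge\Delta(\zeta')$, where $\zeta'$ is uniform on the unit sphere of $\mathbb R^{m-s}$. By Lemma 5.2 and $s\log L=o(m)$, the probability is at most $e^{o(m)}\rho(\tau_0)^m$.

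Markov's inequality and Lemma 5.3 give $N_{1,q}\le e^{o(m)}\binom nm\rho(\tau_0)^m$ w.h.p. Since $\binom nm^{1/m}\sim en/m$, this says that $Z_n\le1+o(1)$. ∎

### 5.2. A second moment estimate

We now work with the $(m-1)\times n'$ matrix $H$, where $n'=n-s\sim n$. Complements of index sets are taken in $S^c$. Choose an integer $d$ and a number $\tau$ with
$$0\le d=o(m/L),\qquad 2L\le\tau^2\le8L,$$
and set $k=m-d$ and $\varepsilon=L^{-14}$.

Let $H'$ consist of the first $k-1$ rows of $H$, and let $H''$ consist of the remaining $d$ rows. For a $k$-set $T$, let $\zeta$ be a unit vector in $\ker H'_T$ and put $w=w(\zeta)$. Call $T$ a *seed* if
$$\zeta\text{ is flat},\qquad (H'_T)^\top H'_T\succeq\tau^2ww^\top,\qquad\|H''_T\zeta\|_2\le\varepsilon\sqrt d.\tag{4}$$
Let $X$ be the number of seeds.

**Lemma 5.4.** There is a constant $C$ such that, with $\mu=e^{C\sqrt L}m^2/n$,
$$\mathbb EX\ge e^{-o(m)}\binom nm\rho(\tau)^m,\qquad\mathbb EX^2\le e^\mu(\mathbb EX)^2.$$

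*Proof.* Let $E_T$ be the event given by the first two conditions in (4), and let $P'=\mathbb P(E_T)$. Given $H'$, the third condition has a constant probability $P''$. Considering the cube $[-\varepsilon,\varepsilon]^d$ shows that $P''\ge(\varepsilon/3)^d=e^{-o(m)}$. Lemmas 3.3 and 5.2 give $P'\ge e^{-o(m)}\rho(\tau)^m$. Also $\binom{n'}k\ge e^{-o(m)}\binom nm$, because $dL=o(m)$. This proves the first bound.

Put $P=P'P''$. Take two $k$-sets $T,T'$ with $J=T\cap T'$ and $|J|=j$. We claim that
$$\mathbb P(T\text{ and }T'\text{ are seeds})\le P^2K^j\quad\text{for some }K=e^{O(\sqrt L)}.\tag{5}$$
For $j=0$ the events are independent. For $j>k/4$ the claim follows from $1/P\le e^{O(m\log L)}$. Assume $1\le j\le k/4$.

*The first two conditions.* The events $E_T$ and $E_{T'}$ are independent given $H'_J$. By rotation invariance, their common conditional probability depends only on $M=(H'_J)^\top H'_J$. By Bayes' formula it equals $P'\mathcal L(M)$, where $\mathcal L$ is the density of $M$ given $E_T$ divided by its unconditional density $f_{k-1,I}$. Thus
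$$\mathbb P(E_T\cap E_{T'})=P'^2\,\mathbb E\mathcal L(M)^2.$$

By Lemma 3.3, given $\zeta$ and $E_T$, the density of $M$ is $f_{k,\Sigma}(M-vv^\top)$, where $v=\tau w_J$ and $\Sigma=I-\zeta_J\zeta_J^\top$. On its support, $\det(M-vv^\top)\le\det M$. Since also $\Sigma^{-1}\succeq I$,
$$f_{k,\Sigma}(M-vv^\top)\le(\det\Sigma)^{-k/2}e^{\|v\|_2^2/2}f_{k,I}(M).$$
Flatness gives $\|\zeta_J\|_2^2\le2j/k\le1/2$, so $(\det\Sigma)^{-k/2}\le e^{2j}$. It also gives $\|w\|_\infty=O(\eta)$, so $\|v\|_2^2=O(j\tau)$. Averaging over $\zeta$,
$$\mathcal L(M)\le e^{O(j\tau)}\frac{f_{k,I}(M)}{f_{k-1,I}(M)}=e^{O(j\tau)}\frac{\sqrt{\det M}}{\mathbb E\sqrt{\det M}}.$$
Every chi variable satisfies $\mathbb E\chi^2\le\frac\pi2(\mathbb E\chi)^2$, as follows from $\|\gamma\|_2\ge\|\gamma\|_1/\sqrt\nu$ in $\mathbb R^\nu$. Lemma 2.1(v) therefore yields $\mathbb E\mathcal L(M)^2\le e^{O(j\tau)}$.

*The third condition.* Fix $H'$ in $E_T\cap E_{T'}$. The two unit kernel vectors have an inner product $r$ with $|r|\le2j/k\le1/2$. Their images under $H''$ can be written as $\gamma$ and $r\gamma+\sqrt{1-r^2}\gamma'$, with $\gamma,\gamma'$ independent standard Gaussian vectors. By Lemma 2.1(ii) and scaling, both lie in the ball of radius $\varepsilon\sqrt d$ with probability at most
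$$P''^2(1-r^2)^{-d/2}\le P''^2e^j.$$
This proves (5).

Finally, a uniform $k$-set contains a given $i$-set with probability at most $(k/n')^i$. The average of $K^{|T\cap T'|}$ over pairs is therefore at most $(1+Kk/n')^k\le e^\mu$. ∎

Suppose a seed has some further property with conditional probability $1-o(1)$, and let $X'$ count the seeds with that property. Then $\mathbb EX'\sim\mathbb EX$, and the Paley–Zygmund inequality gives
$$\mathbb P(X'\ge\mathbb EX'/m)\ge(1-o(1))e^{-\mu}.\tag{6}$$

*Proof of the lower bound in Theorem 5.1(ii).* Take $d=0$ and $\tau^2=2\log n$. A seed then has $\|y(T)\|_2\le1/\tau$. It fails to be a candidate with conditional probability at most $ne^{-\tau^2/2}/\tau=o(1)$. Since $m\le n^{1/2-\delta}$, we have $\mu\to0$. Hence (6) gives $N_0\ge e^{-o(m)}\binom nm\rho(\sqrt{2\log n})^m$ w.h.p., and Lemma 5.3 completes the proof. ∎

### 5.3. The lower bound for $1<q\le2$

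For larger $m$, the lower bound in (6) tends to zero. We use the $d$ extra rows to obtain a property that survives perturbation of $H$. Fix $\kappa\in(0,1/4)$ and take
$$\tau=\frac{\sqrt{2L}}{1-2\kappa},\qquad d=\Big\lceil\frac m{L^2}+\sqrt{\frac mL}\,\Big\rceil.$$
Then $d\to\infty$ and $d=o(m/L)$.

**Definition 5.5.** Let $t\in\{1,2\}$. A $k$-set $T$ is a *$t$-trap* for $H$ if there exist

- a vector $z=\sqrt k\,\zeta$, with $\zeta$ a flat unit vector on $T$,
- a vector $y$ with $\|y\|_2\le1$, and
- a vector $\xi$ with $\xi_T=w(z)$ and $\|\xi_{T^c}\|_\infty\le1-\kappa$,

such that
$$\|Hz\|_2\le t\varepsilon m,\qquad\|H^\top y-\xi\|_2\le t\varepsilon\sqrt m,\tag{7}$$
$$\sqrt m\|h\|_2\le tL^5\big(\|Hh\|_2+\|h_{T^c}\|_1\big)\quad\text{for all }h\perp z.\tag{8}$$

By the triangle inequality and $L^5\varepsilon\le1/2$, a 1-trap for $H$ is a 2-trap for every matrix within operator distance $\varepsilon\sqrt m$ of $H$.

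**Lemma 5.6.** Given that $T$ is a seed, it is a 1-trap with probability $1-o(1)$.

*Proof.* The first bound in (7) follows from (4). By Lemma 3.3, there is a vector $y$, supported on the first $k-1$ rows, with $H_T^\top y=w(z)$ and $\|y\|_2\le1/\tau$. For $j\notin T$, let $\xi_j$ be $\langle g_j,y\rangle$ truncated to $[-1+\kappa,1-\kappa]$. These columns are independent of $H_T$, so (1) gives
$$\mathbb E\big[\|H^\top y-\xi\|_2^2\mid H_T\big]\le ne^{-(1-\kappa)^2\tau^2/2}\le me^{-2\kappa L}=o(\varepsilon^2m).$$
Markov's inequality gives the second bound in (7).

For (8), condition on $\zeta$ and the seed event. The restriction of $H''_T$ to $\zeta^\perp$ is still standard Gaussian and independent of $H'$. By Lemma 3.3, the quadratic form $\|H_Tv\|_2^2$ on $\zeta^\perp$ therefore dominates a form with law $\mathcal W_{k-1}(k+d,I)$. Here $k+d=m$ and $\sqrt m-\sqrt{k-2}\ge\sqrt m/(2L^2)$. Lemma 2.1(iv) with $t=2/L$ gives, w.h.p.,
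$$\|H_Tv\|_2\ge L^{-3}\sqrt m\|v\|_2\quad\text{for all }v\perp\zeta.\tag{9}$$

Let $\Pi$ be the orthogonal projection onto the $d$-dimensional orthogonal complement of $H_T(\zeta^\perp)$. Given $H_T$, Lemma 2.2 applies to both $\Pi H_{T^c}$ and $H_{T^c}$, with $\ell^2\le2L$. Take $h\perp z$ and put $Q=\|Hh\|_2+\|h_{T^c}\|_1$.

Since $\Pi Hh=\Pi H_{T^c}h_{T^c}$, the first application gives $\sqrt d\|h_{T^c}\|_2=O(\sqrt L\,Q)$. Hence $\sqrt m\|h_{T^c}\|_2=O(L^{3/2}Q)$. The second application gives
$$\|H_Th_T\|_2\le Q+\|H_{T^c}h_{T^c}\|_2=O(L^{3/2}Q).$$
By (9), $\sqrt m\|h_T\|_2=O(L^{9/2}Q)$. These bounds imply (8) for large $n$. ∎

**Lemma 5.7.** Let $1<q\le2$, let $n$ be large, and suppose all $m-1$ singular values of $H$ are at least $\frac12\sqrt{n'}$. For every 2-trap with vector $z$, there is a local minimizer $u$ of $R$ on $\ker H$ with $\|u-z\|_2<L^{-6}\sqrt m$.

*Proof.* Put $\alpha=R(z)$, $\lambda=\lambda(z)=1+o(1)$ and $\theta=L^{-13}$. Define
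$$F(u)=(1-\theta)\|u\|_1-\alpha\|u\|_q,\qquad\mathcal B=\{z+h\in\ker H: h\perp z,\ \|h\|_2\le L^{-6}\sqrt m\}.$$
We show that $F$ is positive on the boundary of $\mathcal B$ and negative at some point of $\mathcal B$.

*The boundary.* Let $u=z+h\in\mathcal B$. Concavity of $t^{1/q}$ gives
$$\alpha\|u\|_q\le\|z\|_1+\frac\lambda q\big(\|u\|_q^q-\|z\|_q^q\big).$$
Since $q\le2$, we have $|1+t|^q=(1+2t+t^2)^{q/2}\le1+qt+qt^2/2$. Consequently,
$$\frac\lambda q\big(|z_j+h_j|^q-|z_j|^q\big)\le c(z)_jh_j+h_j^2\qquad(j\in T).$$
For $j\notin T$, the condition $1<q\le2$ gives $\frac\lambda q|h_j|^q\le\frac\kappa2|h_j|+Ch_j^2$, with $C=C(q,\kappa)\ge1$. Together with convexity of the $\ell_1$ norm, these bounds yield
$$\begin{aligned}\|u\|_1-\alpha\|u\|_q&\ge\langle w(z),h\rangle+(1-\tfrac\kappa2)\|h_{T^c}\|_1-C\|h\|_2^2\\&\ge\langle\xi,h\rangle+\tfrac\kappa2\|h_{T^c}\|_1-C\|h\|_2^2.\end{aligned}$$
Because $Hh=-Hz$, (7) gives $|\langle\xi,h\rangle|\le4\varepsilon m$. Also $\|u\|_1\le2m+\|h_{T^c}\|_1$. Thus
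$$F(u)\ge(\kappa/2-\theta)\|h_{T^c}\|_1-O(L^{-12}m).$$
If $\|h\|_2=L^{-6}\sqrt m$, then (8) gives $\|h_{T^c}\|_1\ge(\frac12L^{-11}-2\varepsilon)m$. Hence $F(u)>0$ on the boundary.

*An interior point.* Let $v$ be the least-norm solution of $Hv=-Hz$. Then $\|v\|_2\le4\varepsilon m/\sqrt{n'}\le\varepsilon\sqrt m$ and $\|v\|_1\le4\varepsilon m$. Convexity gives
$$\alpha\|z+v\|_q\ge\|z\|_1+\langle c(z),v\rangle\ge\|z\|_1-2\|v\|_1.$$
Since $\|z\|_1\ge m/2$ and $\theta=L\varepsilon$, it follows that $F(z+v)\le-\theta\|z\|_1+3\|v\|_1<0$. The positive multiple $(z+v)/(1+\langle v,z\rangle/k)$ lies in $\mathcal B$, and $F$ is negative there too.

The sign of $F$ is that of $R-\alpha/(1-\theta)$. Thus $R$ attains its minimum over the compact set $\mathcal B$ away from the boundary. By homogeneity, this point is a local minimizer on $\ker H$. ∎

*Proof of the lower bound in Theorem 5.1(i).* Let $X'$ count the seeds that are 1-traps. Let $\mathcal G$ be the set of matrices having at least $\mathbb EX'/m$ 1-traps. This set is closed, because $z,y,\xi$ range over compact sets. Lemma 5.6 and (6) give
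$$\mathbb P(H\in\mathcal G)\ge(1-o(1))e^{-\mu},\qquad\mu=me^{C\sqrt L-L}=o(\varepsilon^2m).$$

We claim that w.h.p. $H$ is within Frobenius distance $\varepsilon\sqrt m$ of $\mathcal G$. Along subsequences with $\mu\to0$, this is immediate. Along subsequences with $\mu$ bounded away from zero, Lemma 2.1(iii) bounds the failure probability by $(1+o(1))e^{\mu-\varepsilon^2m/4}\to0$. Every subsequence has a further subsequence of one of these types, which proves the claim.

Hence w.h.p. $H$ has at least $\mathbb EX'/m$ 2-traps. The singular value hypothesis of Lemma 5.7 holds w.h.p. by Lemma 2.1(iv). So each of these traps $T$ produces a local minimizer $u$ on $\ker H$.

It remains to bound how many traps produce the same line. Every index in $T\setminus\operatorname{supp}u$ contributes at least $1/4$ to $\|u-z\|_2^2$, so there are at most $4L^{-12}m$ such indices. Lemma 3.1 gives $|\operatorname{supp}u|\le m$. Therefore
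$$|T\,\triangle\operatorname{supp}u|\le d+8L^{-12}m\le2d.$$
Each line thus arises from at most $(en/(2d))^{2d}\le e^{4dL}=e^{o(m)}$ traps. By Lemmas 5.3 and 5.4, w.h.p.
$$N_{1,q}\ge N_0/2\ge e^{-o(m)}\binom nm\rho(\tau)^m.$$
This says that $Z_n\ge1-2\kappa-o(1)$. Since $\kappa$ can be arbitrarily small, Theorem 5.1 is proved. ∎

**Remark 5.8.** For $p<1$, all basic solutions are local minimizers. In the setting of Theorem 5.1(i), passing to the convex numerator $p=1$ reduces their number only by the factor $\big((1+o(1))(q-1)\sqrt{eL/2}\big)^m$. The leading term $mL$ of $\log N_{p,q}$ is unchanged. Local optimality, which [1, Theorem 3.2] establishes for the signal, is therefore far from identifying it.

## 6. Consequences for the Dinkelbach Algorithm

For $p=1$, the scheme of [1] with proximal parameter $\beta>0$ is
$$x^{(i+1)}=\arg\min_{x\in\mathcal F}\Big\{\|x\|_1-\langle c(x^{(i)}),x\rangle+\frac\beta2\|x-x^{(i)}\|_2^2\Big\}.\tag{10}$$

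**Proposition 6.1.** For every $\beta>0$, each local minimizer $z$ of $\mathcal Q_{1,q}$ has a neighborhood in $\mathcal F$ that one step of (10) maps to $z$.

*Proof.* Lemma 3.1 gives $D_z(h)\ge\sigma\|h\|_2$ on $\ker A$ for some $\sigma>0$. By convexity, the objective in (10) at $z+h$ exceeds its value at $z$ by at least
$$\big(\sigma-\|c(x^{(i)})-c(z)\|_2-\beta\|x^{(i)}-z\|_2\big)\|h\|_2.$$
Since $c$ is continuous, the bracket is positive when $x^{(i)}$ is near $z$. ∎

Every point counted in Theorem 5.1 is therefore the limit of the scheme from an open set of initial points. The next theorem locates the objective level at which such points begin. Part (i) adapts the classical finite termination argument for sharp minima [22].

**Theorem 6.2.** Let $p=1$, $1<q<\infty$ and $\ker A\ne\{0\}$.

(i) If $x^{(0)}\in\mathcal F$ and $R(x^{(0)})<\Lambda-2s^{1-1/q}$, then for every $\beta>0$ the scheme (10) reaches $x_0$ in finitely many steps and stays there.

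(ii) If $A$ has no zero column, then some 1-sparse signal admits a spurious local minimizer $z$ with $R(z)<\Lambda$.

(iii) Under Assumption A, w.h.p. there is a spurious local minimizer $z$ with $R(z)\le\Lambda$.

*Proof.* (i) Put $f_i(x)=\|x\|_1-\langle c(x^{(i)}),x\rangle$. Hölder's inequality gives $\langle c(x^{(i)}),x\rangle\le R(x^{(i)})\|x\|_q$, with equality at $x^{(i)}$. Hence $f_i(x^{(i+1)})\le f_i(x^{(i)})=0$, and $R(x^{(i)})$ is nonincreasing. For $h\in\ker A$,
$$\begin{aligned}f_i(x_0+h)-f_i(x_0)&\ge\|h\|_1-2\|h_S\|_1-R(x^{(0)})\|h\|_q\\&\ge\big(\Lambda-2s^{1-1/q}-R(x^{(0)})\big)\|h\|_q\ge\sigma\|h\|_2,\end{aligned}$$
where $\sigma>0$ does not depend on $i$. With $h^{(i)}=x^{(i)}-x_0$, the optimality condition for (10) gives
$$\sigma\|h^{(i+1)}\|_2\le f_i(x^{(i+1)})-f_i(x_0)\le\beta\langle h^{(i)}-h^{(i+1)},h^{(i+1)}\rangle.$$
So either $h^{(i+1)}=0$ or $\|h^{(i+1)}\|_2\le\|h^{(i)}\|_2-\sigma/\beta$.

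(ii) Let $h\in\ker A$ attain $\Lambda$. It has at least two nonzero entries. Let $h_j$ be a nonzero entry of least modulus, and put $t=|h_j|/\|h\|_1\in(0,1)$. Then $|h_j|^q/\|h\|_q^q\le t$. With $e_j$ the $j$th coordinate vector,
$$R(h-h_je_j)\le(1-t)^{1-1/q}\Lambda<\Lambda.$$
Take $x_0=e_j$, and let $z$ minimize $R$ on $V_0=\{u\in V:u_j=0\}$. This space contains $h-h_je_j$, so $R(z)<\Lambda$. Hence $Az\ne0$, and we can scale $z$ to lie in $\mathcal F$. Now $V=V_0\oplus\mathbb Re_j$, and $D_z(v+ae_j)=D_z(v)+|a|$ for $v\in V_0$. Applying Lemma 3.1(ii) first on $V_0$ and then on $V$ shows that $z$ is a local minimizer.

(iii) By Lemma 3.1, the minimizers of $R$ on $\ker A$ form finitely many lines, each with support of size at most $m+1$. Choose one uniformly at random. By exchangeability of the columns, its support meets $S$ with probability at most $s(m+1)/n=o(1)$. Thus w.h.p. the minimum of $R$ on $\ker H$ is at most $\Lambda$.

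This minimum is attained at $z(T)$ for a candidate $T\subseteq S^c$, which we choose as a function of $H$. By the proof of Lemma 5.3, $T$ satisfies (2) w.h.p. ∎

**Remark 6.3.** Suppose Assumption A holds with $q\le2$ and $sL=o(m)$. Lemma 2.2 and Hölder's inequality give $\Lambda\ge(c_0m/L)^{1-1/q}\gg s^{1-1/q}$ w.h.p. Then $x_0$ is the unique global minimizer by [1, Theorem 4.3], and the largest level below which every initial point leads to recovery is $(1-o(1))\Lambda$. In this regime basis pursuit already returns $x_0$. Our results are therefore consistent with the success of the $\ell_1$ initialization used in [1].

## 7. Conclusion and future work

Under Assumption A and for $1<q\le2$, the $\ell_1/\ell_q$ model has $\binom nm^{1-o(1)}$ spurious local minimizers, and Theorem 5.1 gives the $m$th root of their number with its exact constant. Each of them attracts the Dinkelbach scheme. For $p=1$, the convergence theorem of [1] can be strengthened to finite exact recovery below the level $\Lambda-2s^{1-1/q}$. Under Assumption A, such a guarantee cannot include all initial points with objective at most $\Lambda$.

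Several questions remain. When $m$ is proportional to $n$, we have only a lower bound in expectation. We do not know whether the condition $smL=o(n)$ is needed. For $q>2$, the restriction $m\le n^{1/2-\delta}$ and a gap of at most $\sqrt2$ remain. Finally, we have not estimated the total size of the spurious basins of attraction, so the behavior of the scheme from a random initial point is open.

## References

[1] L. Yu, N. Huang, Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm, arXiv:2605.25397.

[2] Y. Rahimi, C. Wang, H. Dong, Y. Lou, A scale-invariant approach for sparse signal recovery, SIAM J. Sci. Comput. 41 (2019).

[3] Y. Xu, A. Narayan, H. Tran, C. G. Webster, Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing, arXiv:2004.05873.

[4] Z. Zhou, J. Yu, Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery, arXiv:2010.03402.

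[5] C. Wang, M. Yan, Y. Rahimi, Y. Lou, Accelerated schemes for the $L_1/L_2$ minimization, IEEE Trans. Signal Process. 68 (2020).

[6] L. Zeng, P. Yu, T. K. Pong, Analysis and algorithms for some compressed sensing models based on L1/L2 minimization, SIAM J. Optim. 31 (2021).

[7] M. Tao, X.-P. Zhang, Y.-B. Zhao, On NP-hardness of $L_1/L_2$ minimization and bound theory of nonzero entries in solutions, arXiv:2409.18748.

[8] D. Ge, X. Jiang, Y. Ye, A note on the complexity of $L_p$ minimization, Math. Program. 129 (2011).

[9] L. Addario-Berry, L. Devroye, G. Lugosi, R. I. Oliveira, Local optima of the Sherrington–Kirkpatrick Hamiltonian, arXiv:1712.07775.

[10] A. Maillard, T. Bonnaire, G. Biroli, Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval, arXiv:2602.17779.

[11] E. Subag, The complexity of spherical $p$-spin models: a second moment approach, Ann. Probab. 45 (2017).

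[12] P. Wang, M. Díaz, L. Jiang, Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384.

[13] A. M. Frieze, On the independence number of random graphs, Discrete Math. 81 (1990).

[14] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967).

[15] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955).

[16] B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991).

[17] M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009).

[18] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[19] R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

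[20] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in: Geometric Aspects of Functional Analysis, Springer, 2017.

[21] A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988).

[22] M. C. Ferris, Finite termination of the proximal point algorithm, Math. Program. 50 (1991).
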